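\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\intn}{\int_{t_{n-1}}^{t_n}}
\newcommand{\Jh}{J_{h,\tau}}
\DeclareMathOperator{\dv}{div}

\title{A short proof of the error estimate for state constrained
parabolic control on evolving surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hinze and Kr\"oner studied the variational discretization of a
linear-quadratic parabolic control problem on a smoothly evolving closed
surface in $\R^3$, with finitely many time-dependent controls, a strictly
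positive initial value in $H^2$, and the constraint that the state be
nonnegative. They bounded the squared $L^2$-errors of control and state by
$C|\log h|^{1/2}(h+\sqrt\tau)$, where $h$ is the size of a quasi-uniform mesh
and $\tau$ is the largest time step. We give a short proof of this bound,
valid whenever $h$ and $|\log h|^{1/2}(h+\sqrt\tau)$ are small. It uses no
Lagrange multipliers and no adjoint states, and it includes a proof of the
underlying maximum norm estimate for the state equation.
\end{abstract}

\section{Introduction}
A substance which diffuses on a moving interface, such as a surfactant between
two fluids, is described by a parabolic equation on an evolving surface
\cite{DziukElliott}. If one steers its concentration by sources and sinks, the
concentration has to stay nonnegative. This leads to an optimal control problem
with a state constraint at every point of space and time.

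Hinze and Kr\"oner \cite{HinzeKroener} pull such a problem back to the initial
surface and apply the variational discretization of \cite{Hinze}, with states
that are piecewise linear in space and piecewise constant in time. Their main
result \cite[Theorem 7.1]{HinzeKroener} concerns a smooth closed
two-dimensional surface, finitely many time-dependent controls, a strictly
positive initial value in $H^2$ and a target in $H^1(0,T;L^2)$. It says that on
quasi-uniform meshes, for small $h$ and $\tau=o(|\log h|^{-1})$, the squared
errors of control and state are at most $C|\log h|^{1/2}(h+\sqrt\tau)$. The
proof is modelled on the Euclidean one of Deckelnick and Hinze
\cite{DeckelnickHinze}. It needs a backward parabolic equation with measure
data, the continuous and the discrete optimality system, a uniform bound for the
discrete multipliers, a density argument, and a bound for the discrete adjoint
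state. It also rests on a maximum norm estimate for the state equation, which is
the subject of the separate paper \cite{Kroener}.

We prove the same theorem, together with the maximum norm estimate, from
textbook facts about linear equations and finite elements. There are two
simplifications. The first removes all optimality systems. The control zero is
strictly admissible, so either optimal control becomes admissible for the other
problem when it is multiplied by a factor slightly smaller than one. The single
chain of inequalities \eqref{chain} then bounds the errors of control, state and
optimal value at once. The second concerns the state equation. We use a Ritz map
which absorbs the geometric and quadrature errors of the principal part. The
error equation then has three terms, and all consistency errors are needed to
first order only. The splitting into nineteen terms, the exponential rescaling
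and the separate treatment of the first time step in \cite{Kroener} are not
required.

The tools themselves are known. Comparing two optimization problems through
admissible perturbations of their solutions goes back to Falk \cite{Falk}.
Meyer \cite{Meyer} did this with a Slater point for elliptic problems with
pointwise state constraints. The idea is used for semilinear problems in
\cite{NPR,LNW}, where \cite{LNW} treats parabolic equations with constraints on
spatial mean values, and a similar comparison of costs appears for terminal
constraints in \cite{LiuWangZhang}. Testing the error equation with the time
increment of the error and then applying the discrete Sobolev inequality is the
strategy of \cite{DeckelnickHinze,Kroener}. Time-dependent Ritz projections are
classical \cite{Wheeler,Thomee}, and Ritz maps which match a form on the
discrete surface with one on the smooth surface occur in
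\cite{ElliottRanner,LubichMansour}. Our contribution is to combine these tools
into a short and complete proof. For related results we refer to
\cite{GongHinze,ChristofVexler} (parabolic problems with state constraints in
Euclidean domains) and to \cite{Vierling} (control constraints on evolving
surfaces).

Sections \ref{sec:state} and \ref{sec:opt} describe the state equation and the
control problem, and Section \ref{sec:fem} lists the standard facts on surface
finite elements that we need. The maximum norm estimate is proved in Section
\ref{sec:dstate}. Section \ref{sec:dopt} introduces the discrete control
problem, and Section \ref{sec:error} contains the main theorem.

\section{State equation}\label{sec:state}
Let $S\subset\R^3$ be a smooth, closed, orientable, embedded surface, and let
$\Psi:S\times[0,T]\to\R^3$ be a smooth family of embeddings with
$\Psi(\cdot,0)=\mathrm{id}$. On $\Gamma(t)=\Psi(S,t)$ we consider the equation
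\[
 \dot y+y\,\nabla_\Gamma\cdot V-\Delta_\Gamma y=f,
\]
where $V$ is the velocity of the motion and $\dot y$ is the material derivative.
Let $g_{ij}(t)$ be the metric induced on $S$ by $\Psi(\cdot,t)$, with inverse
$g^{ij}(t)$ and determinant $g(t)$, and put $\beta(t)=(g(t)/g(0))^{1/4}$. This
is a smooth positive function on $S\times[0,T]$. Pulled back to $S$, the
initial value problem reads
\begin{equation}\label{state}
 y_t+Ly=f,\quad y(0)=y_0,\qquad
 Ly=-\dv(\ba\nabla y)+\bb\cdot\nabla y+cy .
\end{equation}
Here $\nabla$ and $\dv$ are the tangential gradient and divergence on $S$,
$\ba=g^{ij}\,\partial_i\otimes\partial_j$ is regarded as a symmetric
$3\times3$ matrix, $\bb=-2\ba\nabla\log\beta$ and $c=2\partial_t\log\beta$. We
only use that the coefficients are smooth and that $\ba$ is symmetric and
positive definite on the tangent planes.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
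$L^2(S)$, $\|\cdot\|_k$ for the norm of $H^k=H^k(S)$, and $\|\cdot\|_\infty$ for
the maximum norm on $S$. The letter $C$ stands for constants which do not depend
on the discretization parameters.

For $y_0\in H^2$ and $f\in L^2(0,T;H^1)$, the unique weak solution of
\eqref{state} belongs to $C^0([0,T];H^2)\cap H^1(0,T;H^1)$, and
\begin{equation}\label{reg}
 \max_{0\le t\le T}\|y(t)\|_2+\|y_t\|_{L^2(0,T;H^1)}
 \le C\big(\|y_0\|_2+\|f\|_{L^2(0,T;H^1)}\big).
\end{equation}
This standard estimate can be seen as follows. Let $\Lambda=1-\Delta_S$. The
commutator $[\Lambda,L]$ has order at most three, so
$\tilde L=\Lambda L\Lambda^{-1}$ differs from $L$ by a bounded operator
$H^1\to L^2$. Hence $\tilde L:H^1\to H^{-1}$ is bounded and satisfies G\aa
rding's inequality, uniformly in $t$. By Lions' theorem
\cite[Chapter 3]{LionsMagenes}, the problem
$w_t+\tilde Lw=\Lambda f\in L^2(0,T;H^{-1})$, $w(0)=\Lambda y_0\in L^2$ has a
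unique solution in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})\subset C^0([0,T];L^2)$,
which depends continuously on the data. Now take $y=\Lambda^{-1}w$.

\section{Optimization problem}\label{sec:opt}
Throughout the paper the data satisfy
\begin{equation}\label{data}
 \alpha>0,\quad f_1,\dots,f_m\in H^1,\quad y_g\in H^1(0,T;L^2(S)),\quad
 y_0\in H^2,\quad \min_S y_0>0 .
\end{equation}
For a control $v\in U=L^2(0,T;\R^m)$, let $y[v]$ be the solution of
\eqref{state} with right-hand side $f=Bv:=\sum_{i=1}^m v_i(t)f_i(x)$. The map
$v\mapsto y[v]$ is affine, and \eqref{reg} and the embedding
$H^2\subset C^0(S)$ give
\begin{equation}\label{lip}
 \|y[v](t)-y[w](t)\|_\infty\le C\|v-w\|_U,\qquad 0\le t\le T .
\end{equation}
The control problem is
\begin{equation}\label{P}
 \min_{v\in U}\ J(v)=\frac12\int_0^T\|\beta\,(y[v]-y_g)\|^2\,dt
 +\frac\alpha2\|v\|_U^2
 \quad\text{subject to}\quad y[v]\ge0\ \text{ on }S\times[0,T].
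\end{equation}
The weight $\beta$ turns the norm of $L^2(S)$ into that of $L^2(\Gamma(t))$.

With $\lambda=\max|c|$, the function $e^{-\lambda t}\min y_0$ is a subsolution
of \eqref{state} for $f=0$. By the comparison principle,
\begin{equation}\label{slater}
 y[0]\ge\delta:=e^{-\lambda T}\min_S y_0>0 .
\end{equation}
Thus \eqref{P} asks for the minimum of a continuous, strongly convex functional
on a nonempty closed convex set, and it has a unique solution $u$.

\section{Finite elements on surfaces}\label{sec:fem}
Let $S_h$ belong to a quasi-uniform family of triangulated surfaces, made of
flat triangles $K$ with vertices on $S$ and with mesh size $h$. As usual, the
closest point projection $S_h\to S$ is assumed to be bijective. We use it to
identify functions on $S_h$ with functions on $S$. Let $X_h\subset H^1$ be the
space of continuous functions which are affine on each triangle, $I_h$ the nodal
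interpolation, and $\nabla_h$ the tangential gradient on $S_h$. The inner
product of $L^2(S_h)$ is $(z,w)_h=(\omega z,w)$, where $\omega$ is the quotient
of the area elements. Its norm is denoted by $\|\cdot\|_h$, and the
corresponding orthogonal projection onto $X_h$ by $P_h$.

We always take $h$ small, and in particular $\rho(h):=|\log h|^{1/2}\ge1$. For
$z\in H^2$ and $\phi\in X_h$ the following standard estimates hold:
\begin{gather}
 |\omega-1|\le Ch,\qquad |\nabla_h\phi-\nabla\phi|\le Ch|\nabla\phi|
 \quad\text{a.e.},\label{geo}\\
 \|z-I_hz\|+h\|z-I_hz\|_1+h\|z-I_hz\|_\infty\le Ch^2\|z\|_2,\label{interp}\\
 \|\phi\|_1\le Ch^{-1}\|\phi\|,\qquad
 \|\phi\|_\infty\le C\rho(h)\|\phi\|_1 .\label{inv}
\end{gather}
See \cite{Dziuk} for \eqref{geo} and for the transfer to $S$ of the
interpolation and inverse estimates on flat triangles
\cite[Chapter 4]{BrennerScott}. The last inequality is the discrete Sobolev
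inequality. As in the plane \cite[Chapter 6]{Thomee}, it follows from
$\|\phi\|_\infty\le Ch^{-2/p}\|\phi\|_{L^p}\le Ch^{-2/p}\sqrt p\,\|\phi\|_1$
with $p=2|\log h|$.

\section{Discretization of the state equation}\label{sec:dstate}
Let $Q_h$ approximate the integral over $S_h$ by applying on each triangle a
fixed quadrature rule which is exact for affine functions. Different rules may
be used for the terms containing $\ba$, $\bb$ and $c$. For $z,w\in H^1$ and
$\phi,\psi\in X_h$ we set, with the coefficients taken at time $t$,
\begin{align*}
 a(t;z,w)&=\int_S\ba\nabla z\cdot\nabla w+(z,w),\\
 \ell(t;z,w)&=\int_S(\bb\cdot\nabla z+cz)w-(z,w),\\
 a_h(t;\phi,\psi)&=Q_h[\ba\nabla_h\phi\cdot\nabla_h\psi]+(\phi,\psi),\\
 \ell_h(t;\phi,\psi)&=Q_h[(\bb\cdot\nabla_h\phi+c\phi)\psi]-(\phi,\psi).
\end{align*}
Then $a$ is symmetric and coercive on $H^1$, and $(Lz,w)=(a+\ell)(t;z,w)$ for
$z\in H^2$. We omit $t$ when it is fixed, and a prime denotes the derivative
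with respect to $t$.

Let $0=t_0<\dots<t_N=T$, $\tau_n=t_n-t_{n-1}$ and $\tau=\max_n\tau_n$. The
discrete state $Y^n=Y^n[v]\in X_h$ is defined by $Y^0=P_hy_0$ and
\begin{equation}\label{scheme}
 (Y^n-Y^{n-1},\phi)_h+\tau_n(a_h+\ell_h)(t_n;Y^n,\phi)=\intn(Bv,\phi)_h\,dt
 \qquad\forall\phi\in X_h,\ 1\le n\le N.
\end{equation}
This is the discontinuous Galerkin scheme of \cite{HinzeKroener}, written one
step at a time. There the principal part is integrated by the edge midpoint
rule, and the differential of $\phi$ is evaluated on the projections of the
coordinate vectors $\partial_i$ onto $K$. This gives the numbers
$\nabla_h\phi\cdot\partial_i$, and hence the expressions above.

\begin{lemma}\label{lem:cons}
For $\phi,\psi\in X_h$ we have, uniformly in $t$,
\begin{gather*}
 |(a-a_h)(\phi,\psi)|+|(a'-a_h')(\phi,\psi)|\le Ch\|\phi\|_1\|\psi\|_1,\\
 |(\ell-\ell_h)(\phi,\psi)|\le Ch\|\phi\|_1\|\psi\| .
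\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{geo}, replacing $\int_S$ and $\nabla$ by $\int_{S_h}$ and $\nabla_h$
causes errors of the stated size. It remains to bound the quadrature error. On a
triangle $K$, each integrand is a sum of products $qp$. Here $p$ is affine: it
is a component of $\nabla_h\psi$ for $a_h$ and $a_h'$, and it is $\psi$ for
$\ell_h$. The oscillation of $q$ on $K$ is at most
$Ch\|\phi\|_{W^{1,\infty}(K)}$. The rule is exact when $q$ is replaced by one of
its values, so its error is at most
\[
 Ch\,|K|\,\|\phi\|_{W^{1,\infty}(K)}\|p\|_{L^\infty(K)}
 \le Ch\|\phi\|_{H^1(K)}\|p\|_{L^2(K)} .
\]
Sum over $K$ and use the Cauchy--Schwarz inequality.
\end{proof}

Consequently, for small $h$,
\begin{equation}\label{bounds}
 C^{-1}\|\phi\|_1^2\le a_h(\phi,\phi)\le C\|\phi\|_1^2,\quad
 |a_h'(\phi,\phi)|\le C\|\phi\|_1^2,\quad
 |\ell_h(\phi,\psi)|\le C\|\phi\|_1\|\psi\| .
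\end{equation}
If $\tau$ is small as well, the form $(\cdot,\cdot)_h+\tau_n(a_h+\ell_h)$ is
positive definite by Young's inequality. So \eqref{scheme} has a unique
solution, which is a continuous affine function of $v$.

We define the Ritz map $R=R(t):H^1\to X_h$ by
\begin{equation}\label{ritz}
 a_h(t;Rz,\phi)=a(t;z,\phi)\qquad\forall\phi\in X_h .
\end{equation}
It is well defined by \eqref{bounds} and depends smoothly on $t$.

\begin{lemma}\label{lem:ritz}
For small $h$ we have, uniformly in $t$,
\[
 \|z-Rz\|_1+\|R'z\|_1\le Ch\|z\|_2\quad(z\in H^2),\qquad
 \|z-Rz\|\le Ch\|z\|_1\quad(z\in H^1).
\]
\end{lemma}

\begin{proof}
For $z\in H^2$, equation \eqref{ritz} and its time derivative give
\begin{align*}
 a_h(Rz-I_hz,\phi)&=a(z-I_hz,\phi)+(a-a_h)(I_hz,\phi),\\
 a_h(R'z,\phi)&=a'(z-Rz,\phi)+(a'-a_h')(Rz,\phi).
\end{align*}
By \eqref{interp} and Lemma \ref{lem:cons}, the first right-hand side is at most
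$Ch\|z\|_2\|\phi\|_1$. Taking $\phi=Rz-I_hz$ yields $\|z-Rz\|_1\le Ch\|z\|_2$.
The second right-hand side then obeys the same bound, and we take $\phi=R'z$.

For $z\in H^1$, let $w$ solve $a(\cdot,w)=(\cdot,z-Rz)$. By elliptic regularity,
$\|w\|_2\le C\|z-Rz\|$. Both $a$ and $a_h$ are symmetric, so
$a(Rz,w)=a_h(Rz,Rw)=a(z,Rw)$. Hence
\[
 \|z-Rz\|^2=a(z-Rz,w)=a(z,w-Rw)\le Ch\|z\|_1\|z-Rz\| .\qedhere
\]
\end{proof}

The next theorem is the estimate of \cite[Theorem 4.1]{Kroener} for the
right-hand side $Bv$, stated for all times. From now on we abbreviate
\[
 \eps=\rho(h)(h+\sqrt\tau).
\]

\begin{theorem}\label{thm:state}
Let $h$ and $\tau$ be sufficiently small. Then for all $v\in U$, $1\le n\le N$
and $t\in[t_{n-1},t_n]$,
\[
 \|y[v](t)-Y^n[v]\|_\infty\le C\eps M,\qquad M=\|y_0\|_2+\|v\|_U,
\]
with $C$ independent of $v$.
\end{theorem}

\begin{proof}
Write $y=y[v]$, $Z(t)=R(t)y(t)$ and $e^n=Z(t_n)-Y^n$, and note that
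$Z\in H^1(0,T;X_h)$. Put
\[
 \kappa(t)=\|y_t(t)\|_1+\max_{0\le s\le T}\|y(s)\|_2,\qquad
 \kappa_n=\intn\kappa\,dt .
\]
By the Cauchy--Schwarz inequality and \eqref{reg},
\begin{equation}\label{kappa}
 \sum_{n=1}^N\frac{\kappa_n^2}{\tau_n}\le\int_0^T\kappa^2\,dt\le CM^2 .
\end{equation}
From \eqref{scheme}, \eqref{ritz} and $Bv=y_t+Ly$ we obtain, for $\phi\in X_h$,
\begin{equation}\label{erreq}
\begin{aligned}
 (e^n&-e^{n-1},\phi)_h+\tau_na_h(t_n;e^n,\phi)\\
 &=\intn(Z_t-Bv,\phi)_h\,dt+\tau_na(t_n;y(t_n),\phi)
   +\tau_n\ell_h(t_n;Y^n,\phi)\\
 &=\intn\big(\omega(Z_t-y_t)+(1-\omega)Ly,\phi\big)\,dt
   +\intn\big((Ly)(t_n)-(Ly)(t),\phi\big)\,dt\\
 &\qquad+\tau_n\big[\ell_h(t_n;Y^n,\phi)-\ell(t_n;y(t_n),\phi)\big]
 \ =:\ T_1+T_2+T_3 .
\end{aligned}
\end{equation}
Since $Z_t-y_t=R'y+(Ry_t-y_t)$, Lemma \ref{lem:ritz} and \eqref{geo} give
\[
 |T_1|\le Ch\kappa_n\|\phi\| .
\]
The time derivative of $(Ly,\phi)=(a+\ell)(t;y(t),\phi)$ is bounded by
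$C\kappa(t)\|\phi\|_1$, so
\[
 |T_2|\le C\tau_n\kappa_n\|\phi\|_1 .
\]
The bracket in $T_3$ equals
$-\ell_h(e^n,\phi)+(\ell_h-\ell)(Z,\phi)+\ell(Z-y,\phi)$, taken at time $t_n$.
By \eqref{bounds}, the two lemmas and $\tau_n\|y(t_n)\|_2\le\kappa_n$,
\[
 |T_3|\le C\big(\tau_n\|e^n\|_1+h\kappa_n\big)\|\phi\| .
\]

Let $|\cdot|_n$ be the norm on $X_h$ defined by $a_h(t_n;\cdot,\cdot)$. We take
$\phi=e^n-e^{n-1}$ in \eqref{erreq} and multiply by $2/\tau_n$:
\[
 \frac2{\tau_n}\|\phi\|_h^2+|\phi|_n^2+|e^n|_n^2-|e^{n-1}|_n^2
 \le C\Big(|e^n|_n+\frac{h\kappa_n}{\tau_n}\Big)\|\phi\|_h+C\kappa_n|\phi|_n .
\]
By Young's inequality, the first two terms on the left absorb $\phi$ on the
right. Moreover $|e^{n-1}|_n^2\le(1+C\tau_n)|e^{n-1}|_{n-1}^2$ by
\eqref{bounds}. Hence
\[
 (1-C\tau_n)|e^n|_n^2\le(1+C\tau_n)|e^{n-1}|_{n-1}^2
 +C(h^2+\tau)\frac{\kappa_n^2}{\tau_n} .
\]
For the initial error, \eqref{inv}, \eqref{interp} and Lemma \ref{lem:ritz} give
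\[
 \|e^0\|_1\le\|R(0)y_0-I_hy_0\|_1+Ch^{-1}\|P_h(I_hy_0-y_0)\|_h\le ChM .
\]
For small $\tau$, the discrete Gronwall lemma and \eqref{kappa} now yield
$\|e^n\|_1\le C(h+\sqrt\tau)M$ for all $n$.

Finally let $t\in[t_{n-1},t_n]$. Then
$\|y(t)-y(t_n)\|_1\le\kappa_n\le C\sqrt\tau M$, and so
\[
 \|I_hy(t)-Y^n\|_1\le\|I_hy(t)-y(t)\|_1+\kappa_n+\|(y-Z)(t_n)\|_1+\|e^n\|_1
 \le C(h+\sqrt\tau)M .
\]
We apply the discrete Sobolev inequality \eqref{inv} to $I_hy(t)-Y^n$ and add
the bound $\|y(t)-I_hy(t)\|_\infty\le ChM$ from \eqref{interp}.
\end{proof}

\section{Discretization of the optimal control problem}\label{sec:dopt}
The controls are not discretized. The discrete problem is
\begin{equation}\label{Ph}
\begin{gathered}
 \min_{v\in U}\ \Jh(v)=\frac12\sum_{n=1}^N\tau_n
 \big\|\beta(t_n)\big(Y^n[v]-y_g(t_n)\big)\big\|_h^2+\frac\alpha2\|v\|_U^2\\
 \text{subject to}\quad Y^n[v]\ge0\ \text{ at all vertices},\quad 1\le n\le N .
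\end{gathered}
\end{equation}
(In \cite{HinzeKroener} the sum is preceded by an additional $\int_0^T$. This is
a misprint, as the optimality system stated there shows.) Since $Y^n[v]$ is
piecewise affine, the constraint means that $Y^n[v]\ge0$ everywhere.

\begin{lemma}\label{lem:close}
Let $h$ and $\eps$ be sufficiently small. Then \eqref{Ph} has a unique solution
$u_h$, and $u$ and $u_h$ lie in a ball $\mathcal B\subset U$ centred at $0$
which does not depend on the discretization. Moreover, there are constants
$C_1,C_2$, independent of the discretization, such that for $v,w\in\mathcal B$,
$1\le n\le N$ and $t\in[t_{n-1},t_n]$,
\begin{align}
 \|y[v](t)-Y^n[w]\|_\infty&\le C_1\big(\eps+\|v-w\|_U\big),\label{closeY}\\
 |J(v)-\Jh(w)|&\le C_2\big(\eps+\|v-w\|_U\big).\label{closeJ}
\end{align}
\end{lemma}

\begin{proof}
Theorem \ref{thm:state} applies because $\tau\le\eps^2$. Together with
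\eqref{slater} it gives $0\le Y^n[0]\le C$ for small $\eps$. So $0$ is
admissible for both problems, and $u_h$ exists and is unique for the same reason
as $u$. The bounds $\frac\alpha2\|u\|_U^2\le J(0)$ and
$\frac\alpha2\|u_h\|_U^2\le\Jh(0)\le C$ provide the ball $\mathcal B$. Estimate
\eqref{closeY} follows from \eqref{lip} and Theorem \ref{thm:state}.

For $t\in[t_{n-1},t_n]$ we have
$|\beta(t)-\sqrt\omega\,\beta(t_n)|\le C(h+\tau)$ and
$\|y_g(t)-y_g(t_n)\|\le C\sqrt\tau$. By \eqref{closeY}, the functions
\[
 \beta(t)\big(y[v](t)-y_g(t)\big)\qquad\text{and}\qquad
 \sqrt\omega\,\beta(t_n)\big(Y^n[w]-y_g(t_n)\big)
\]
are therefore bounded in $L^2(S)$ and differ there by at most
$C(\eps+\|v-w\|_U)$. Hence their squared norms differ by at most
$C(\eps+\|v-w\|_U)$. We integrate over $t$ and use
$\big|\|v\|_U^2-\|w\|_U^2\big|\le C\|v-w\|_U$ to obtain \eqref{closeJ}.
\end{proof}

\section{Error estimate for the optimization problem}\label{sec:error}
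We can now prove the theorem of Hinze and Kr\"oner.

\begin{theorem}\label{thm:main}
Assume \eqref{data}, and let the triangulations be as in Section \ref{sec:fem}.
There are $h_0,\eps_0,C>0$ such that the following holds for every $h\le h_0$
and every time grid with $\rho(h)(h+\sqrt\tau)\le\eps_0$. The solutions $u$ of
\eqref{P} and $u_h$ of \eqref{Ph}, with states $y=y[u]$ and $Y^n=Y^n[u_h]$,
satisfy
\[
 \sum_{n=1}^N\tau_n\|y(t_n)-Y^n\|_h^2+\int_0^T|u(t)-u_h(t)|^2\,dt
 +|J(u)-\Jh(u_h)|\le C\rho(h)(h+\sqrt\tau).
\]
\end{theorem}

\begin{proof}
Let $s=1-C_1\eps/\delta$. For small $\eps_0$ we have $s\in[0,1]$, so
$su,su_h\in\mathcal B$ and
\begin{equation}\label{shift}
 \|u-su\|_U+\|u_h-su_h\|_U\le C\eps .
\end{equation}
Since $y[\cdot]$ is affine, \eqref{slater} gives
\[
 y[sv]=s\,y[v]+(1-s)\,y[0]\ge s\,y[v]+C_1\eps\qquad\text{for all }v\in U .
\]
In particular $y[su]\ge C_1\eps$, and so $Y^n[su]\ge0$ by \eqref{closeY}.
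Conversely, $Y^n[u_h]\ge0$ and \eqref{closeY} imply $y[u_h]\ge-C_1\eps$, and so
$y[su_h]\ge0$. Thus $su$ is admissible for \eqref{Ph}, and $su_h$ is admissible
for \eqref{P}.

The functional $\Jh$ is quadratic, so
$\Jh(su)=\Jh(u_h)+D\Jh(u_h)(su-u_h)+E$ with
\[
 E=\frac12\sum_{n=1}^N\tau_n\big\|\beta(t_n)\big(Y^n[su]-Y^n\big)\big\|_h^2
 +\frac\alpha2\|su-u_h\|_U^2 .
\]
The linear term is nonnegative, because $u_h$ minimizes $\Jh$ on a convex set
which contains $su$. Therefore
\begin{equation}\label{chain}
 \Jh(u_h)+E\le\Jh(su)\le J(u)+C\eps\le J(su_h)+C\eps\le\Jh(u_h)+2C\eps .
\end{equation}
Here the second and fourth inequalities follow from \eqref{closeJ} and
\eqref{shift}, and the third from the optimality of $u$. We read off that
$E\le2C\eps$ and $|J(u)-\Jh(u_h)|\le C\eps$.

By \eqref{shift} and \eqref{closeY}, both $\|u-su\|_U$ and
$\|y(t_n)-Y^n[su]\|_\infty$ are at most $C\eps$. Since $\min\beta>0$, the
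triangle inequality gives
\[
 \sum_{n=1}^N\tau_n\|y(t_n)-Y^n\|_h^2+\|u-u_h\|_U^2\le CE+C\eps^2\le C\eps .
 \qedhere
\]
\end{proof}

\begin{remark}
In \cite{HinzeKroener} it is assumed that $h$ is small and that
$\tau=o(\rho(h)^{-2})$ as $h\to0$. Then $\eps\to0$, so Theorem \ref{thm:main}
contains \cite[Theorem 7.1]{HinzeKroener}. The further assumption
$f_i\in L^\infty(S)$ made there has not been used.
\end{remark}

\end{document}
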